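# The Exact Cost of Irregularity in Sparse PCA with Non-Random Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study support recovery by the semidefinite relaxation of $\ell_1$-regularized PCA when a fixed set of entries is missing. The guarantee of Lee, Song and Honorio requires $\psi/\phi=O(s^{-3/2})$, where $s$ is the size of the support, and $\psi$ and $\phi$ are the irregularity and the algebraic connectivity of the observation graph on it. We determine how far this requirement can be relaxed for a spike with entries of nearly equal magnitude. Every constant ratio $\psi/\phi=\kappa$ is admissible, but it has a polynomial cost. Up to logarithmic factors, the tolerated entrywise noise-to-signal ratio is $(\phi/s)^{E(\kappa)}$ in the worst case, for an explicit function $E$. It satisfies $E(\kappa)-1\sim\kappa/(2\log(1/\kappa))$ as $\kappa\to0$ and $E(\kappa)\approx0.73\sqrt\kappa$ as $\kappa\to\infty$. Just above this noise level, we construct instances on which every value of the tuning parameter fails. As a by-product, we find the sharp exponent for the principal ratio of an irregular expander.

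## 1 Introduction

The semidefinite relaxation of d'Aspremont et al. (2007), which we call the SDP algorithm, is a standard method for sparse PCA. On complete data, its support recovery was analyzed by Amini and Wainwright (2009) and Lei and Vu (2015), and its limitations by Krauthgamer et al. (2015). Lee et al. (2022) treated entries that are missing uniformly at random.

Lee et al. (2023) allowed an arbitrary deterministic pattern. They describe the pattern on the support by its algebraic connectivity $\phi$ and by a quantity $\psi$ that they call irregularity. Their theorem needs $\psi/\phi=O(s^{-3/2})$. Their simulations, however, let $\psi/\phi$ range up to $18$ and show the recovery rate declining as this ratio grows. This leaves open what irregularity actually costs.

We answer this question for spiked matrices. Theorem 1 guarantees recovery on every pattern with $\psi/\phi\le\kappa$, at relative noise level $(\phi/s)^{E(\kappa)}$ up to logarithms. Theorem 2 shows that this exponent cannot be lowered for any $\kappa>0$, even if the tuning parameter is chosen by an oracle. In particular, every fixed positive value of $\psi/\phi$ costs a power of $s/\phi$.

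The exponent comes from an extremal problem on graphs. The *principal ratio* of a connected graph is the largest entry of its Perron vector divided by the smallest (Cioabă and Gregory, 2007). Among all large graphs of a given order, it is maximized by a clique with a pendant path (Tait and Tobin, 2018). For expanders, the closest work is Zhang (2021, Section 5), whose diameter argument gives the bound $s^{O(\sqrt{1+\kappa}\,\log\Delta_{\max})}$. We remove the degree from this exponent and find its optimal value for every $\kappa>1$.

**Paper Organization.** Section 2 gives the model. Section 3 recalls the algorithm and defines the exponent. Section 4 states the results, which are proved in the appendices.

**Notation.** Inequalities between vectors or matrices are entrywise, $\succeq$ is the semidefinite order, and $\circ$ is the entrywise product. We write $\lambda_i$ for the $i$-th largest eigenvalue. The spectral, Frobenius, entrywise maximum and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$. Positive constants $c,C$, including those implicit in $O(\cdot)$, depend only on the fixed parameters $\kappa,\omega,\theta,\alpha$. A tilde, as in $\tilde\Theta$, hides powers of $\log s$.

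## 2 Problem Definition

**Sparse Principal Component.** Let $v\in\mathbb R^d$ have support $J$ of size $s\ge2$, and let
$$M^*=vv^\top+R,$$
where $R$ is symmetric, vanishes outside $J^c\times J^c$, and satisfies $\lambda_1(R)<\|v\|_2^2$. Then $v$ is a leading eigenvector of $M^*$. Put $\mu=\min_{i\in J}v_i^2$, and let $\omega\geq 1$ satisfy $\max_i v_i^2\le\omega\mu$. The spike is *flat* if $\omega=1$, in which case $\mu=\lambda_1(M^*)/s$.

**Incomplete and Noisy Observation.** Let $\mathcal G$ be a fixed graph on $\{1,\dots,d\}$, with loops allowed and adjacency matrix $A_{\mathcal G}$. We observe
$$M=A_{\mathcal G}\circ(M^*+N).$$
The matrix $N$ is symmetric. Its entries $N_{ij}$, $i\le j$, are independent and symmetrically distributed, with $\mathbb Ee^{tN_{ij}}\le e^{\sigma^2t^2/2}$ for all $t$.

**Goal.** We seek the largest $\sigma$ at which the SDP algorithm recovers $J$ on all patterns with given connectivity and irregularity.

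## 3 Methods

**SDP Algorithm.** For a tuning parameter $\rho\ge0$, compute
$$\hat X\in\underset{X\succeq0,\ \operatorname{tr}X=1}{\arg\max}\ \langle M,X\rangle-\rho\|X\|_{1,1}\tag{1}$$
and return $\{i:\hat X_{ii}>0\}$, which we call the support of $\hat X$.

**Graph Properties.** Let $A$ and $L$ be the adjacency and Laplacian matrices of the subgraph induced on $J$, which we assume is connected. Its degrees are the row sums of $A$, with extremes $\Delta_{\min}$ and $\Delta_{\max}$. The algebraic connectivity $\phi$ is the second smallest eigenvalue of $L$. Lee et al. (2023) define the irregularity as the larger of the values of $\Delta_{\max}-\phi$ for the graph and its complement. Equivalently,
$$\psi=\max\{\Delta_{\max}-\phi,\ \lambda_1(L)-\Delta_{\min}\}.$$
Fiedler (1973) showed that $\phi\le\frac{s}{s-1}\min_iL_{ii}$. Hence $\phi\le s$ and $\Delta_{\min}\ge\phi/2$. We put
$$p=\phi/s,\qquad \ell=\log(e/p).$$

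**Definition 1 (Irregularity Exponent).** For $K\ge0$, let
$$\Gamma(K)=\min\{\gamma\ge1:\ K(\cosh a-1)\le\cosh(\gamma a)\text{ for all }a\ge0\}.$$
Define
$$E_\omega(\kappa)=\max\Big\{\frac{1+\Gamma(\omega(1+\kappa))}{2},\ \Gamma(\omega\kappa)\Big\},\qquad E(\kappa)=E_1(\kappa).\tag{2}$$

By Lemma 3, $E(0)=1$, $E(\kappa)>1$ for $\kappa>0$, and
$$E(\kappa)-1\sim\frac{\kappa}{2\log(1/\kappa)}\quad(\kappa\to0),\qquad E(\kappa)\sim c_*\sqrt\kappa\quad(\kappa\to\infty).$$
Here $c_*=\eta_*/\sqrt{2\cosh\eta_*}\approx0.73$, where $\eta_*>0$ solves $\eta_*\tanh\eta_*=2$. Some rounded values follow.

| $\kappa$ | 0.5 | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| $E(\kappa)$ | 1.05 | 1.10 | 1.21 | 1.58 | 2.15 | 2.98 |

## 4 Main Results

**Theorem 1 (Sufficient Condition).** Let $\kappa\ge0$, $\omega\ge1$ and $0\le\theta<1$. There is a constant $C$, locally bounded in these parameters, with the following property. Suppose that
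$$\psi\le\kappa\phi,\qquad \|A_{\mathcal G}\circ R\|_2\le\theta\,\|A_{\mathcal G}\circ vv^\top\|_2,\tag{3}$$
and
$$\sigma\sqrt{6\log d}\ \le\ \rho\ \le\ \frac{\mu\,p^{E_\omega(\kappa)}}{(2\ell)^C}.$$
Then, with probability at least $1-2/d$, problem (1) has a unique solution, and its support is $J$.

**Theorem 2 (Matching Lower Bound).** Fix $\kappa>0$ and $0<\alpha<1$. There is $\theta<1$ such that, for all large $s$ and $d=\lceil s^{2E(\kappa)+3}\rceil$, some instance has the following properties.

1. It satisfies (3), with $\phi=(1+o(1))s^\alpha$ and $\omega=1+O(\log^{-2}s)$.
2. Its noise entries are Gaussian with standard deviation $\sigma=\mu\,p^{E(\kappa)}(\log s)^{8E(\kappa)+1}$.
3. With probability $1-o(1)$, there is no $\rho\ge0$ for which (1) has an optimal solution with support $J$.

If $\alpha>1/2$, then $R=0$, so $M^*$ has rank one. If $\alpha\le1/2$, then $R$ consists of one diagonal entry.

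When $\omega=1+O(\log^{-2}s)$, Lemma 3(a) gives $p^{E_\omega(\kappa)}=\Theta(p^{E(\kappa)})$. The two theorems therefore identify the worst-case noise threshold for such spikes:
$$\sigma^*=\tilde\Theta\bigg(\frac{\lambda_1(M^*)}{s}\Big(\frac\phi s\Big)^{E(\kappa)}\bigg).$$

For comparison, take a flat spike and $R=0$. Theorem 1 of Lee et al. (2023) then requires
$$\frac\psi\phi=O(s^{-3/2}),\qquad\sigma=O\Big(\frac{\mu p}{\sqrt{sD\log d}}\Big),$$
where $D$ is the largest degree of the pattern outside $J\times J$. Our Theorem 1 replaces the factor $\sqrt{sD}$ by a power of $2\ell$ in that range, and it extends to every constant $\psi/\phi$.

The two terms in (2) correspond to different obstructions. In the first, the Perron vector of $A$ is spread over most of $J$ and decays along a chain of shrinking layers of lower degree. In the second, it concentrates on a clique, decays through growing layers to reach most of $J$, and then decays again through shrinking layers. Numerically, the second obstruction takes over near $\kappa=1.96$.

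**Remark 1.** Theorem 2 is a lower bound for the SDP algorithm, not for all estimators. On its instances, thresholding the off-diagonal entries at $\mu/2$ recovers $J$ with high probability whenever $\sigma\sqrt{6\log d}<\mu/2$. Relative to this simple rule, the SDP loses the whole factor $(s/\phi)^{E(\kappa)}$, up to logarithms.

**Proof Technique.** When $\psi/\phi$ is constant, the solution need not be close to $v/\|v\|_2$, so a Davis–Kahan argument cannot control its signs. As in Lei and Vu (2015), we choose $\rho$ above the entrywise noise. We then prove a Harnack inequality which prevents any coordinate from reaching zero as the penalty increases. Testing with powers of a positive solution goes back to Moser (1961), and we double the power by a Poincaré inequality as in Aida and Stroock (1994). The sharp exponent comes from the edge inequality in Definition 1.

The lower bound uses layered graphs that nearly attain equality in this edge inequality. They are expanding analogues of the pendant paths in Cioabă and Gregory (2007) and Zhang (2021). We also have to exclude SDP solutions of higher rank. For small $\rho$, we use a high-rank matrix correlated with the noise, an idea from Krauthgamer et al. (2015).

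### 4.1 By-products

In this subsection, $A$ is the adjacency matrix of any connected graph on $s\ge2$ vertices with $\Delta_{\max}\le(1+\kappa)\phi$.

**Theorem 3 (Harnack Inequality with a Penalty).** Let $B$ be symmetric with $A\le B\le\omega A$. Suppose that $x\ge0$, $\|x\|_1=1$ and
$$Bx=\lambda x+\rho\mathbf 1,\qquad\lambda\ge\phi/4,\qquad\rho\ge0.$$
Then $\phi\min_ix_i+\rho\ge p^{E_\omega(\kappa)}/(2\ell)^C$, where $C$ is locally bounded in $(\kappa,\omega)$.

**Theorem 4 (Principal Ratio of Irregular Expanders).** The principal ratio of $A$ is at most $(2\ell)^C(s/\phi)^{\Gamma(\kappa)}$. Conversely, fix $\kappa>1$ and $0<\alpha<1$. For all large $s$, some graph with $\phi=(1+o(1))s^\alpha$ and $\psi\le\kappa\phi$ has principal ratio $\tilde\Omega\big((s/\phi)^{\Gamma(\kappa)}\big)$.

## 5 Concluding Remarks

For nearly flat spikes, the ratio $\psi/\phi$ of Lee et al. (2023) determines the exponent of the worst-case noise tolerance of the SDP algorithm. Our analysis has three limitations. The signal has rank one on the support, whereas their theorem allows general matrices. The lower bound uses a polynomially large dimension and observes every entry outside $J\times J$, so sparser patterns there may tolerate more noise. Finally, for $\alpha\le1/2$ we use one nuisance entry to exclude large tuning parameters, and we have not shown that it can be removed.

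## References

- S. Aida and D. Stroock (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.
- A. Amini and M. Wainwright (2009). High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.* 37.
- S. Cioabă and D. Gregory (2007). Principal eigenvectors of irregular graphs. *Electron. J. Linear Algebra* 16.
- A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.
- M. Fiedler (1973). Algebraic connectivity of graphs. *Czechoslovak Math. J.* 23.
- Z. Füredi and J. Komlós (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.
- R. Krauthgamer, B. Nadler and D. Vilenchik (2015). Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.* 43.
- H. Lee, Q. Song and J. Honorio (2022). Support recovery in sparse PCA with incomplete data. *NeurIPS*.
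- H. Lee, Q. Song and J. Honorio (2023). Support recovery in sparse PCA with non-random missing data. arXiv:2302.01535. Conference version: Support recovery in sparse PCA with general missing data, *UAI* 2024.
- J. Lei and V. Vu (2015). Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.* 43.
- J. Moser (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14.
- M. Tait and J. Tobin (2018). Characterizing graphs of maximum principal ratio. *Electron. J. Linear Algebra* 34.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Y. Zhang (2021). On the principal eigenvector of a graph. arXiv:2107.14421.

## Appendix A. Proof of Theorem 1

We use Theorem 3, which is proved independently in Appendix C.

After scaling and changing signs, assume that $\mu=1$ and $v\ge0$. A union bound gives $\|N\|_{\max}\le\rho$ with probability at least $1-2/d$. Work on this event, and set
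$$B=\frac{M_{J,J}}{1-\rho},\qquad\rho'=\frac\rho{1-\rho},\qquad\omega'=\frac{\omega+\rho}{1-\rho}.$$
Then $A\le B\le\omega'A$. Since $\omega'/\omega=1+O(1/\ell)$, Lemma 3(a) gives $p^{E_{\omega'}(\kappa)}\ge c\,p^{E_\omega(\kappa)}$. Choose the constant in Theorem 1 so large that $\rho'\le(1-\theta)p/4$ and $\rho'$ is smaller than the lower bound in Theorem 3 for $\omega'$.

For $r\in[0,\rho']$, let $B_r=B-r\mathbf 1\mathbf 1^\top$. We have $\lambda_1(B_r)\ge\Delta_{\min}-rs\ge\phi/4$. By Theorem 3, every nonnegative leading eigenvector of $B_r$ is strictly positive.

Let $I$ be the set of $r\in[0,\rho']$ for which $\lambda_1(B_r)$ is simple and has a positive eigenvector. It is relatively open, and it contains $0$ by the Perron–Frobenius theorem. At a limit point of $I$ there is a nonnegative leading eigenvector, which must be positive. If the eigenspace had dimension at least two, moving within it to the boundary of the nonnegative orthant would give a nonnegative eigenvector with a zero coordinate. Hence $I$ is also closed, and $\rho'\in I$.

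Thus $H=M_{J,J}-\rho\mathbf 1\mathbf 1^\top$ has a simple leading eigenvalue, with a positive unit eigenvector $x$. Put $\Lambda=\|A_{\mathcal G}\circ vv^\top\|_2\ge\phi/2$. Since $M_{J,J}\ge(1-\rho)A\circ v_Jv_J^\top\ge0$,
$$\lambda_1(H)\ge(1-\rho)\Lambda-\rho s\ge(1-3\rho/p)\Lambda>\theta\Lambda.$$
Outside $J\times J$, the penalty dominates the noise entry by entry. Every feasible $X$ therefore satisfies
$$\langle M,X\rangle-\rho\|X\|_{1,1}\le\langle H,X_{J,J}\rangle+\theta\Lambda\operatorname{tr}X_{J^c,J^c}\le\lambda_1(H).$$
Equality holds throughout exactly when $X$ is $xx^\top$ padded with zeros. ∎

## Appendix B. Proof of Theorem 2

Throughout, $s$ is large, $k=s^\alpha$ and $\delta=(\log s)^{-2}$.

### Step 1: The Graph on the Support

We use two types of graph. *Type I* has $K=1+\kappa$ and is used when the first term in (2) attains $E(\kappa)$. *Type II* has $K=\kappa$ and is used otherwise, in which case $\kappa>1$. Let $\gamma=\Gamma(K)$, take $a$ from Lemma 3(b), and set
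$$\beta=\frac1{2(\cosh a-1)},\qquad b=\beta e^{-a},\qquad f=\beta e^a,\qquad K'=K-\sqrt\delta.$$
Then
$$b+f=1+2\beta,\qquad2\beta\cosh(\gamma a)=K,\qquad1+4\beta<K.\tag{4}$$

To *join $S$ to $S'$ with weight $w$* means to include each pair between them independently with probability $wk/|S'|$, with loops included if $S=S'$. We then write $w(S,S')=w$ and $w(S',S)=w|S|/|S'|$. Unjoined sets have weight zero.

Let $m$ be the largest integer with $\delta^{-2}ke^{2am}\le\delta^2s$, so that
$$e^{2am}=\Theta(\delta^4s/k),\qquad m=\Theta(\log s),\qquad m\sqrt\delta=O(1).\tag{5}$$
An *arm* consists of layers $V_0,\dots,V_m$ with $|V_l|=\lceil\delta^{-2}ke^{2al}\rceil$. It is attached to a bulk $U=V_{m+1}$ by joining $V_l$ to $V_{l+1}$ with weight $f$, for $0\le l\le m$. Note that $w(V_{l+1},V_l)=b+O(\delta)$ for $l<m$.

- **Type I.** Take one arm, and a set $Y$ of size $\lceil\delta^2s\rceil$ joined to $U$ with weight $1$. Join $U$ to itself with weight $K'$. Add all edges and loops on a subset $Q\subset U$ of size $\lceil\delta k\rceil$.
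- **Type II.** Take two arms $(V_l)$ and $(V'_l)$. Take a separate clique $Q$ with loops, of size $\lceil K'k\rceil$, and join it to $V'_0$ with weight $1$. Join $U$ to itself with weight $1$, and put $w(Q,Q)=K'$.

In both types, $U$ contains all remaining vertices of $J$, so $|U|=(1-O(\delta^2))s$. The *parts* are the layers, $U$, and either $Y$ (type I) or $Q$ (type II).

Let $P=\mathbb EA$. All expected degrees are $O(k)$, and all nonzero weights are at least $c\delta^2$. By the matrix Bernstein inequality (Tropp, 2012) and Chernoff's bound, we can fix an outcome with the following two properties:

- $\|A-P\|_2=O(\sqrt{k\log s})$;
- each vertex of a part $S$ has $(1+O(\delta))w(S,S')k$ neighbours in each part $S'$.

Put $\xi=2\beta$ in type I and $\xi=\max\{1,2\beta\}$ in type II. In both types, $\xi<K$.

**Lemma 1.** This graph satisfies $\phi=(1+O(\delta))k$, $\psi\le\kappa\phi$, $\lambda_1(A)=(K'+O(\delta))k$ and $\lambda_2(A)\le(\xi+O(\delta))k$.

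*Proof.* A join contributes a block of norm $wk\sqrt{|S|/|S'|}$ to $P$. This is $O(\delta k)$ for the joins from other parts to $U$, and for the join from $Q$ to $V'_0$. The clique in type I also contributes $O(\delta k)$. So, up to $O(\delta)$ in spectral norm, both $A/k$ and $L/k$ are block diagonal, with the following blocks.

*An arm.* In the basis of normalized layer indicators, the adjacency block is tridiagonal, with zero diagonal and off-diagonal entries $\beta$. It vanishes on the orthogonal complement, so its norm is at most $2\beta$. The scaled degrees are $f\in[1+\beta,1+2\beta]$ on the first layer and $1+2\beta$ on the others. By Gershgorin's theorem, the Laplacian block has its spectrum in $[1,1+4\beta]$.

*The bulk.* The adjacency block has the single nonzero eigenvalue $w(U,U)$. The Laplacian block has a simple eigenvalue $0$, and its other eigenvalues equal $w(U,U)$.

*The remaining part.* For $Y$, the two blocks are zero and the identity. For $Q$ in type II, the adjacency block has the single nonzero eigenvalue $K'$, and the Laplacian block has eigenvalues $1$ and $1+K'$.

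Weyl's inequality gives the claims on $\phi$, $\lambda_1(A)$ and $\lambda_2(A)$. By (4), all scaled degrees and all nonzero eigenvalues of $L/k$ lie within $O(\delta)$ of $[1,1+\kappa-\sqrt\delta]$. Hence $\psi\le(\kappa-\sqrt\delta+O(\delta))k\le\kappa\phi$. ∎

### Step 2: The Instance and Small Tuning Parameters

Let $J=\{1,\dots,s\}$, and observe every entry outside $J\times J$. Set $v_i=1+\delta$ on $Q$ and $v_i=1$ on $J\setminus Q$, so that $\mu=1$. Set
$$R=0\quad\text{if }\alpha>\tfrac12,\qquad R=\tfrac12(\xi+K)k\,e_de_d^\top\quad\text{if }\alpha\le\tfrac12.$$
By Lemma 1, condition (3) holds for any fixed $\theta$ with $(\xi+K)/(2K)<\theta<1$. The noise level is $\sigma=(p/\delta^4)^{E(\kappa)}\log s$, which is polynomially small in $s$.

Consider the $n=d-s-1$ indices outside $J\cup\{d\}$. On them, let $T_{ij}=\operatorname{sign}N_{ij}$ for $i\ne j$, and $T_{ii}=0$. With probability $1-o(1)$,
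$$\|N\|_{\max}\le\delta/2,\qquad\|A\circ N_{J,J}\|_2\le\sqrt k,\qquad\|T\|_2\le3\sqrt n,\qquad\sum_{i,j}T_{ij}N_{ij}\ge0.7\sigma n^2.$$
The first bound is a union bound. The second follows from the estimate $\|A\circ N_{J,J}\|_2\le2\sigma\sqrt{\Delta_{\max}\log s}$, which holds with probability at least $1-2/s$ (Lee et al., 2023, Appendix B). The third follows from Füredi and Komlós (1981), and the fourth from the law of large numbers. The rest of the proof is deterministic on this event.

Write $B=M_{J,J}$. Then $B_{ij}=(1+O(\delta))A_{ij}$, and so $\|B-A\|_2=O(\delta k)$.

Suppose that $\rho\le\sigma/2$. The feasible matrix $n^{-1}\big(I+T/(3\sqrt n)\big)$, placed on these $n$ indices, has objective value at least $\sigma\sqrt n/15-1$. This exceeds $2s$ by the choice of $d$. A matrix with support $J$ has value at most $\|B\|_2\le2s$, so it is not optimal.

### Step 3: Large Optimal Values

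From now on, suppose that some optimal solution has support $J$. Its $J\times J$ block $X$ then solves (1) with $B$ in place of $M$. Denote the optimal value by $k\lambda$. Testing with the uniform unit vector on $Q$ gives
$$k\lambda\ge(1+3\delta/2-\rho)|Q|.\tag{6}$$

**Lemma 2.** Fix $c_0>0$. If $\lambda\ge\xi+c_0$, then $\rho\le C(p/\delta^4)^{E(\kappa)}$, where $C$ may depend on $c_0$.

*Proof.* By Lemma 1, $k\lambda>\lambda_2(B)$. Lemma 4 shows that $X=xx^\top$ for some $x$, which has no zero entry. Its entries have a common sign, since otherwise replacing $x$ by $|x|$ would increase the objective, the graph being connected. Rescale so that $x>0$ and $\|x\|_1=1$. Stationarity gives $Bx=k\lambda x+\rho\mathbf 1$.

Let $x_S$ denote the average of $x$ over a part $S$. Sum the equation over $S$, and use the neighbour counts and the identity $|S|w(S,S')=|S'|w(S',S)$. This gives
$$\sum_{S'}w(S,S')x_{S'}=(1+O(\delta))(\lambda x_S+\rho/k).\tag{7}$$
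Put $\lambda'=(1-C_1\delta)\lambda$ and $\rho'=(1-C_1\delta)\rho/k$, with $C_1$ large. Define $\eta>0$ by $2\beta\cosh\eta=\lambda'$. It is bounded away from zero. Let $h_l=x_{V_l}$, with $h_{-1}=0$ and $h_{m+1}=x_U$. Then
$$bh_{l-1}+fh_{l+1}\ge\lambda'h_l+\rho'\qquad(0\le l\le m).\tag{8}$$
In particular, $h_1\ge\rho'/f$.

*Type I.* Put $K''=K-2\sqrt\delta$, which exceeds $b+f$ by (4). Equation (7) for $U$ gives $\lambda'x_U+\rho'\ge K''x_U$. Hence $z_l=h_l-x_U$ satisfies
$$bz_{l-1}+fz_{l+1}\ge\lambda'z_l\qquad(0\le l\le m).$$
If some $z_l$ were positive, Lemma 5 applied from the first such index would give $z_{m+1}>0$, which is false. So $0\le h_l\le x_U$ for all $l$.

The inequality $\lambda't+\rho'\ge K''t$ holds at $t=0$ and at $t=x_U$, and therefore at each $h_l$. Thus $bh_{l-1}+fh_{l+1}\ge K''h_l$. By (4), $K''=2\beta\cosh(\gamma a-O(\sqrt\delta))$. Lemma 5 and (5) now give
$$2/s\ge x_U\ge c\,e^{(\gamma-1)am}h_1.$$
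It follows that $\rho\le Cp\,e^{-(\gamma-1)am}\le C(p/\delta^4)^{(\gamma+1)/2}$.

*Type II.* By (8) and Lemma 5, $x_U\ge e^{(\eta-a)m}h_1$ and $h_m\le e^ax_U$. For the second arm, define the masses $y_l=\sum_{i\in V'_{m-l}}x_i$ for $0\le l\le m$, and put $y_{-1}=0$. Equation (7) for $U$ gives
$$x_U+O(\delta^2)x_U+fy_0/|U|\ge\lambda'x_U.$$
Since $\lambda'\ge1+c_0/2$, we obtain $y_0\ge c\,s\,x_U$.

Multiplying (7) for $V'_{m-l}$ by $|V'_{m-l}|$ yields
$$by_{l-1}+fy_{l+1}\ge\lambda'y_l\qquad(0\le l<m).$$
At $l=0$, the term from $U$ is $f|V'_m|x_U=O(\delta^2)y_0$, and it is absorbed by the choice of $C_1$. Lemma 5 gives
$$1\ge y_m\ge c\,s\,e^{2(\eta-a)m}h_1.\tag{9}$$
Since $h_1\ge\rho'/f$ and $e^{2am}\le s/k$, we get $\rho\le Ce^{-2\eta m}$. This is polynomially small, so (6) implies $\lambda\ge K'$. Hence $\eta\ge\gamma a-O(\sqrt\delta)$, and (5) gives $\rho\le Ce^{-2\gamma am}\le C(p/\delta^4)^\gamma$. ∎

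By Step 2, $\rho>\sigma/2$. For any fixed $c_0$ and large $s$, this violates the conclusion of Lemma 2. Therefore, uniformly in $\rho$,
$$\lambda\le\xi+o(1).\tag{10}$$

### Step 4: Small Optimal Values

By the optimality conditions, there is a symmetric $Z$ with $\|Z\|_{\max}\le1$, $Z_{ij}X_{ij}=|X_{ij}|$ and $(B-\rho Z)X=k\lambda X$. For the column $y=Xe_i$, this gives
$$(By)_i=k\lambda y_i+\rho\|y\|_1,\qquad y_i>0.\tag{11}$$

First, $\rho\le1+\delta$. Otherwise take $i\in V_0$, for which $B_{ii}=0$ and $0\le B_{ij}<\rho$. Then (11) gives $k\lambda+\rho\le0$. But testing with $e_je_j^\top$ for $j\in Q$ gives $k\lambda+\rho\ge B_{jj}>0$.

*The case $\alpha\le1/2$.* Testing (1) with $e_de_d^\top$ gives $k\lambda\ge(\xi+K)k/2-2$, which contradicts (10).

*The case $\alpha>1/2$.* Write $B=\bar B+W$, where $\bar B=P\circ v_Jv_J^\top$. Steps 1 and 2 give $\|W\|_2=O(\sqrt{k\log s})$. Also $\|\bar B\|_F=O(k\sqrt{\log s})$, because $P$ has $O(m)$ nonzero blocks, each of Frobenius norm $O(k)$. By (6), $k\lambda\ge\delta^2k/2$.

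In type I, testing with the uniform unit vector on $U$ gives $\lambda\ge K-o(1)-\rho s/k$. By (4) and (10), $\rho\ge(1+\beta)k/s$. The rows of $\bar B$ indexed by $Y$ have entries at most $(1+o(1))k/s$.

In type II, (6) and (10) give $\rho\ge1-\xi/K-o(1)$. Here we set $Y=U$. The corresponding rows of $\bar B$ have entries $O(k/s)$.

In both types, for some constant $c_1>0$,
$$|Y|\ge\delta^2s,\qquad k\le\rho s,\qquad0\le\bar B_{ij}\le(1-c_1)\rho\quad(i\in Y,\ j\in J).$$

Let $\Pi$ be the orthogonal projection onto the range of $X$, and let $r$ be its rank. Taking the trace of $(B-\rho Z)\Pi=k\lambda\Pi$ gives
$$rk\lambda\le r\|W\|_2+\sqrt r\,(\|\bar B\|_F+\rho s).$$
Since $\|W\|_2\le k\lambda/2$, it follows that
$$r\le C\rho^2s^2\log s/(k\lambda)^2.\tag{12}$$

For $i\in Y$ and $y=Xe_i$, equation (11) gives
$$c_1\rho\|y\|_1\le(Wy)_i\le\|\Pi We_i\|_2\|y\|_2.$$
Moreover, $k\lambda\|y\|_2^2=y^\top(B-\rho Z)y\le3\|y\|_1^2$. Hence $\|\Pi We_i\|_2^2\ge c\rho^2k\lambda$. Summing over $Y$ and using (12),
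$$c\,\delta^2s\rho^2k\lambda\le\|\Pi W\|_F^2\le r\|W\|_2^2\le\frac{C\rho^2s^2k\log^2s}{(k\lambda)^2}.$$
Together with $k\lambda\ge\delta^2k/2$, this yields $k^2\le Cs\delta^{-9}$, which is false for $\alpha>1/2$.

So no optimal solution has support $J$, for any $\rho\geq 0$. ∎

## Appendix C. Proof of Theorem 3

Set $\varepsilon=1/(2\ell)\le1/2$ and $K=\lambda/\phi$. Summing the equation for $x$ gives $\lambda\le\omega\Delta_{\max}$, so $1/4\le K\le\omega(1+\kappa)$. Define
$$\gamma=(1+4\varepsilon)\Gamma(K),\qquad t=\min_ix_i+\frac\rho\phi,\qquad\tau=\frac t\varepsilon,\qquad T=\frac{12K\tau}{\varepsilon^2},\qquad z=x+T\mathbf 1.$$
We have $t>0$, because connectivity forces $x>0$ when $\rho=0$. Our goal is a lower bound on $\phi t$.

Call $i$ *high* if $x_i\ge\tau$, and *low* otherwise. Since $Ax\le\lambda x+\rho\mathbf 1$ and $\rho\le4\varepsilon\lambda\tau$,
$$(Ax)_i\le(1+4\varepsilon)\lambda x_i\quad(i\text{ high}),\qquad(Ax)_i\le3\lambda\tau\quad(i\text{ low}).\tag{13}$$

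### Step 1: An Energy Bound for Powers of $z$

Let $q\ne0$ lie in $[-\frac1{\gamma-1},\frac1{\gamma+1}]$. Put $f_i=z_i^q$ and $\chi=|q|/(1-q)$, so that $\chi\le1/\gamma$. We claim that
$$f^\top Lf\le\zeta(q)\,\phi\|f\|_2^2,\qquad\zeta(q):=(1+4\varepsilon)\chi^2\Gamma(K)^2.\tag{14}$$

Consider an edge $\{i,j\}$ with $x_i\le x_j$, and let $r'=\log(z_j/z_i)\ge0$.

Suppose first that $i$ is high. Put $r=\log(x_j/x_i)\ge r'$ and $g=r-qr'$. Then $|qr'|\le\chi g$. Since $\chi\Gamma(K)\le1$, inequality (17) below and Definition 1 give
$$\cosh(qr')-1\le\chi^2\Gamma(K)^2\Big(\cosh\frac g{\Gamma(K)}-1\Big)\le\frac{\chi^2\Gamma(K)^2}K\cosh g.$$
Multiplying by $2f_if_j$ turns this into
$$(f_i-f_j)^2\le\frac{\chi^2\Gamma(K)^2}K\Big(f_i^2\frac{x_j}{x_i}+f_j^2\frac{x_i}{x_j}\Big).$$
By (13), these edges contribute at most $\zeta(q)\phi\sum_{i\text{ high}}f_i^2$ to $f^\top Lf$.

Suppose next that $i$ is low. The function $q\mapsto(e^{qr'}-1)/q$ is nonnegative and nondecreasing, and $q\le1/2$. Therefore
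$$(f_i-f_j)^2\le4q^2f_i^2(e^{r'/2}-1)^2\le4q^2f_i^2(e^{r'}-1)\le4q^2f_i^2x_j/T.$$
Also $|q|=\chi(1-q)\le\chi(1+\frac1{4\varepsilon})\le\chi/\varepsilon$. By (13) and the choice of $T$, these edges contribute at most $\chi^2\phi\sum_{i\text{ low}}f_i^2$. This proves (14).

### Step 2: From Positive to Negative Powers

Let $m(q)=(\frac1s\sum_iz_i^q)^{1/q}$, extended continuously to $q=0$. The Poincaré inequality
$$f^\top Lf\ge\phi\big(\|f\|_2^2-(\mathbf 1^\top f)^2/s\big)\tag{15}$$
and (14) give $(1-\zeta(q))\frac1s\sum_iz_i^{2q}\le(\frac1s\sum_iz_i^q)^2$.

We have $\zeta(q)\le1/(1+4\varepsilon)\le1-\varepsilon$. By convexity, $-\log(1-\zeta)\le2\zeta\log(1/\varepsilon)$ on $[0,1-\varepsilon]$. Hence
$$\Big|\log\frac{m(2q)}{m(q)}\Big|\le\frac{\zeta(q)}{|q|}\log\frac1\varepsilon\le C\min\{|q|,|q|^{-1}\}\log\frac1\varepsilon.$$
Sum this along $q,q/2,q/4,\dots$, starting from each endpoint of the range of $q$. With $h=2/(\gamma+1)$, we obtain
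$$m(h)\le\varepsilon^{-C}\,m\big(-2/(\gamma-1)\big).$$

Let $i$ minimize $x_i$. Then $(Ax)_i\le4\lambda t$, and $i$ has at least $\phi/2$ neighbours. At least half of them satisfy $x_j\le16Kt\le T$, and hence $z_j\le2T$. So $m(-2/(\gamma-1))\le2T(4/p)^{(\gamma-1)/2}$, and
$$\phi t\ge\varepsilon^C\,p^{(\gamma-1)/2}\,\phi\,m(h).\tag{16}$$

### Step 3: Final Result

Note that $p^{O(\varepsilon)}\ge c$.

*Case 1: $K\le\omega\kappa+\varepsilon$.* For all $i$, we have $x_i\le(Bx)_i/\lambda\le4\omega/\phi$. Since $h\le1$,
$$1=\sum_ix_i\le(4\omega/\phi)^{1-h}\,s\,m(h)^h.$$
Thus $\phi\,m(h)\ge c\,p^{(\gamma+1)/2}$. Lemma 3(a) gives $\gamma\le\Gamma(\omega\kappa)+O(\varepsilon)$. By (16), $\phi t\ge\varepsilon^Cp^{\Gamma(\omega\kappa)}$.

*Case 2: $K>\omega\kappa+\varepsilon$.* Applying (15) to $x$,
$$K\phi\|x\|_2^2\le\omega\,x^\top Ax\le\omega\big(\Delta_{\max}\|x\|_2^2-x^\top Lx\big)\le\omega\kappa\phi\|x\|_2^2+\omega\phi/s.$$
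So $\|x\|_2^2\le\omega/(\varepsilon s)$. The coordinates with $x_i\ge1/(2s)$ have total mass at least $1/2$. By Cauchy–Schwarz, there are at least $\varepsilon s/(4\omega)$ of them, and hence $m(h)\ge\varepsilon^C/s$. Since $\gamma\le\Gamma(\omega(1+\kappa))+O(\varepsilon)$, inequality (16) gives $\phi t\ge\varepsilon^Cp^{(1+\Gamma(\omega(1+\kappa)))/2}$. ∎

## Appendix D. Proof of Theorem 4

Apply Appendix C to the Perron vector, with $B=A$, $\omega=1$ and $\rho=0$, so that $t=\min_ix_i$.

In Case 1, $\max_ix_i\le4/\phi$, so the principal ratio is at most $\varepsilon^{-C}p^{-\Gamma(\kappa)}$. In Case 2,
$$\max_ix_i\le\sqrt{\Delta_{\max}}\,\|x\|_2/\lambda\le C\sqrt{p/\varepsilon}\,/\phi,$$
so the ratio is at most $\varepsilon^{-C}p^{-\Gamma(1+\kappa)/2}$. Lemma 3(a) gives $\Gamma(1+\kappa)\le\sqrt2\,\Gamma(\kappa)$, which completes the upper bound.

For the lower bound, take the type II graph, which is defined for every $\kappa>1$. Its Perron vector satisfies (7) with $\rho=0$ and $\lambda=K'+O(\delta)$. So (9) holds with $\eta=\gamma a-O(\sqrt\delta)$, where $\gamma=\Gamma(\kappa)$. By (5),
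$$\frac{x_{V'_0}}{x_{V_1}}=\frac{y_m}{|V'_0|\,h_1}\ge\frac{c\,\delta^2}{p}\,e^{2(\gamma-1)am}\ge c\,(\delta^4/p)^\gamma.$$
The principal ratio is at least this ratio of averages. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 3.**

(a) $\Gamma$ is nondecreasing, equals $1$ on $[0,1]$, and satisfies $\Gamma(h^2K)\le h\Gamma(K)$ for $h\ge1$.

(b) If $K>1$, then $\Gamma(K)>1$, and some $a>0$ satisfies
$$K(\cosh a-1)=\cosh(\Gamma(K)a),\qquad(K-1)(\cosh a-1)>2.$$

(c) $\Gamma(1+\kappa)-1\sim\kappa/\log(1/\kappa)$ as $\kappa\to0$, and $\Gamma(K)\sim c_*\sqrt K$ as $K\to\infty$.

*Proof.* (a) The first two claims are immediate. The third follows from the power series inequality
$$h^2(\cosh a-1)\le\cosh(ha)-1\qquad(h\ge1).\tag{17}$$

(b) Let $\eta(a)=\operatorname{arccosh}(K(\cosh a-1))$, for those $a>0$ where this is defined. The ratio $\eta(a)/a$ vanishes at the left end of its domain and equals $1+(\log K+o(1))/a$ as $a\to\infty$. It therefore attains a maximum greater than $1$ at an interior point, and this maximum is $\Gamma(K)$. At a maximizer, differentiation gives
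$$\eta\tanh\eta=a\coth(a/2)=a+\frac{2a}{e^a-1}\ge2.\tag{18}$$
If $a\le1$, then $\cosh\eta-\cosh a\ge\cosh2-\cosh1>1$. If $a>1$, then
$$\cosh\eta-\cosh a\ge(\eta-a)\sinh a\ge a(1+e^{-a})>1.$$
In both cases, $(K-1)(\cosh a-1)=\cosh\eta-\cosh a+1>2$.

(c) Let $K=1+\kappa$ with $\kappa\to0$. At the maximizer, part (b) gives $a>\log(1/\kappa)$. Also $e^\eta\le2\cosh\eta\le Ke^a$, so $\eta-a\le\kappa$. This proves the upper bound. For the lower bound, choose $e^a=\kappa^{-1}\log(1/\kappa)$. Then $e^{\eta(a)}\ge Ke^a-2K-1$, so $\eta(a)-a\ge(1-o(1))\kappa$, while $a\sim\log(1/\kappa)$.

Now let $K\to\infty$. At the maximizer, $\eta/a=\Gamma(K)\to\infty$, while (18) gives $\eta\le(a+2)/\tanh2$. Hence $a\to0$, $\eta\to\eta_*$ and $Ka^2/2\to\cosh\eta_*$. ∎

**Lemma 4.** Let $B$ be symmetric and $\rho\ge0$. If the optimal value $\nu$ of (1) with input $B$ exceeds $\lambda_2(B)$, then every optimal solution has rank one.

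*Proof.* Let $X$ be optimal, and let $q$ be a leading eigenvector of $B$. We have $q^\top Xq>0$, since otherwise $\nu\le\lambda_2(B)$. Put $x=Xq/\sqrt{q^\top Xq}$ and $X'=X-xx^\top$. Then $X'q=0$, and $X'\succeq0$ by Cauchy–Schwarz. With $z=\operatorname{sign}(x)$, we have $\|X\|_{1,1}\ge z^\top Xz\ge\|x\|_1^2$. Therefore
$$\nu\le x^\top Bx-\rho\|x\|_1^2+\langle B,X'\rangle\le\nu\|x\|_2^2+\lambda_2(B)\operatorname{tr}X'.$$
Since $\|x\|_2^2+\operatorname{tr}X'=1$, this forces $X'=0$. ∎

**Lemma 5.** Let $b=\beta e^{-a}$ and $f=\beta e^a$ with $\beta>0$. Suppose that $y_{i-1}\le0\le y_i$ and
$$by_{l-1}+fy_{l+1}\ge2\beta\cosh(\eta)\,y_l\qquad(i\le l\le j).$$
Then $y_{l+1}\ge e^{\eta-a}y_l$ for $i\le l\le j$.

*Proof.* The inequality $y_{l-1}\le e^{a-\eta}y_l$ holds at $l=i$. Whenever it holds at $l$,
$$fy_{l+1}\ge\beta(e^\eta+e^{-\eta})y_l-\beta e^{-\eta}y_l=\beta e^\eta y_l,$$
which is the same inequality at $l+1$. ∎
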